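\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\mh}{\widehat{\mu}}
\newcommand{\sr}{{\tt SAR}}
\newcommand{\ns}{{\tt NSAR}}
\newcommand{\hp}{H^{\langle M\rangle}(p)}
\newcommand{\dn}[2]{#1^{\downarrow}_{#2}}
\newcommand{\p}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ex}[1]{\exp\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\begin{document}

\title{A Short Proof of the Error Bound for\\ Nonlinear Sequential Accepts and Rejects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Nonlinear Sequential Accepts and Rejects algorithm of Shahrampour and Tarokh, which looks for the $M$ best of $K$ bandit arms within a fixed budget. We give a short, self-contained proof of its error bound, with the original constants. In each round we attach a signed score to every possible decision, right or wrong, and observe that the algorithm takes a decision of highest score. At the true means, no wrong decision has a positive score and some right decision has a large one. Small estimation errors cannot reverse this order. This comparison replaces the case analysis on which the known proof rests. With a few more lines, it also doubles the guaranteed decay rate.
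\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit, a player learns about $K$ unknown distributions, called arms, by sampling them one at a time. In fixed-budget pure exploration, the player has $T$ samples to spend and is judged only on a final recommendation \cite{audibert}. When that recommendation should be the $M$ arms of largest mean, a standard method is Successive Accepts and Rejects (\sr), due to Bubeck, Wang, and Viswanathan \cite{bubeck}. It settles one arm per round, namely the one that appears farthest from the boundary between the top arms and the others.

Shahrampour and Tarokh \cite{source} gave \sr\ a family of sampling schedules indexed by an exponent $p$, and called the result Nonlinear Sequential Accepts and Rejects (\ns). Their main theorem \cite[Proposition 2]{source} is an exponential bound on its misidentification probability. They prove that all empirical means are likely to be accurate. For the harder half, that accurate means force correct decisions, they refer to \cite{bubeck}.

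The argument in \cite{bubeck} separates wrong acceptances from wrong rejections. Assuming a wrong acceptance, it first bounds the gaps above the boundary. It then counts arms to locate the empirical boundary, and uses a second chain of inequalities to bound the gaps below it. Together the two bounds give a contradiction. Wrong rejections are left to a mirrored argument.

In this paper, we replace all of these steps by one perturbation estimate. The idea is to compare \emph{decisions} rather than arms. Choosing an arm and choosing its fate turn out to be a single maximization of a signed score, and this score is Lipschitz in the means. It is therefore enough to evaluate the scores at the true means, where they can be read off from the definitions. The only outside result we use is Hoeffding's inequality.

\subsection{Related Work}
The case analysis of \cite{bubeck} has been carried over to quantiles by Zhang and Ong \cite{zhang}, and to constrained bandits by Chang \cite{chang}, who writes out both cases. Chang also questions how \cite{bubeck} treats ties, termination, and the empirical means of inactive arms, so we are explicit on these points. Accept--reject methods have been analyzed for combinatorial problems \cite{chen14} and Pareto sets \cite{kone} as well. For $M=1$, much finer results on successive rejection are available \cite{wang,khair}.

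Several of our ingredients come from earlier work. The concentration event and the pigeonhole step are those of \cite{bubeck,source}. The proof of the multi-bandit result \cite[Theorem 2]{bubeck}, where only rejections compete, already separates right from wrong decisions at half of a gap. The stability of sorted values is a standard fact, and Chen et al.\ \cite{chen17} compare true and empirical sorted means to analyze a fixed-confidence method for top arms. Concentration of differences of means, used in our corollary, appears in \cite{audibert,kone}. Our contribution is the signed-score reading of the \sr\ rule, which lets these tools give the whole theorem directly. We have not seen this proof elsewhere.

\section{Preliminaries}
{\bf Notation:} We write $[K]=\{1,\ldots,K\}$. For a real vector $x$, we write $\dn{x}{\ell}$ for its $\ell$-th largest entry, counted with multiplicity.

\subsection{Problem Statement}
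Fix $1\le M<K$. Arm $i\in[K]$ carries an i.i.d.\ sequence of rewards $X_{i,1},X_{i,2},\ldots$ in $[0,1]$ with mean $\mu_i$, and the $K$ sequences are independent. The $t$-th pull of arm $i$ reveals $X_{i,t}$. Thus $\mh_{i,n}=\frac1n\sum_{t\le n}X_{i,t}$ is defined whether or not the arm is ever pulled $n$ times. We label the arms so that
\[
\mu_1\ge\cdots\ge\mu_M>\mu_{M+1}\ge\cdots\ge\mu_K ,
\]
which includes the case of distinct means considered in \cite{source}. The arms in $[M]$ are \emph{good} and the others are \emph{bad}.

\begin{problem}
After at most $T$ pulls, the player names a set $J$ of $M$ arms. Bound the misidentification probability $\p{J\ne[M]}$.
\end{problem}

We assume $T>K$, since the bounds below exceed one otherwise.

\subsection{Previous Performance Guarantees and Our Result}
The gap of arm $i$ is
\[
\Delta_i=\begin{cases}\mu_i-\mu_{M+1},& i\le M,\\ \mu_M-\mu_i,& i>M,\end{cases}
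\]
and $0<\Delta_{(1)}\le\cdots\le\Delta_{(K)}$ are the gaps in increasing order. For $p>0$, put
\[
\hp=\max_{2\le k\le K}\frac{k^p}{\Delta_{(k)}^2},\qquad
C_p=2^{-p}+\sum_{k=2}^K k^{-p}.
\]
The guarantee of \cite{source} has the form $\beta\ex{-(T-K)/\alpha}$, with $\alpha=8C_p\hp$ and $\beta=2K^2$, for $p\in(0,2]$. Its case $p=1$ is \cite[Theorem 1]{bubeck}. We prove exactly this bound, and then obtain $\alpha=4C_p\hp$ with $\beta=K^3$ from the same argument.

\section{Nonlinear Sequential Accepts and Rejects}
Figure \ref{algo} restates the algorithm of \cite{source}. Rule (5) spells out the forced ending. When the quota is zero or equals the number of active arms, the empirical gaps are undefined, and there is only one way to complete a set of $M$ arms. This happens at the latest when one arm survives. The number of pulls is at most $n_1+\cdots+n_{K-1}+n_{K-1}$, which is at most $T$ by the choice of $C_p$.

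\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}
{\bf Input:} budget $T$ and exponent $p$.

\smallskip
{\bf Initialize:} active set $A=[K]$, quota $m=M$, and
\[
n_r=\left\lceil\frac{T-K}{C_p(K+1-r)^p}\right\rceil,\qquad r\in[K-1].
\]
In round $r=1,\ldots,K-1$:
\begin{itemize}
\item[(1)] Bring every active arm up to $n_r$ pulls, and set $x=(\mh_{i,n_r})_{i\in A}$.
\item[(2)] Rank $A$ by decreasing $x_i$. The empirical gap of $i$ is $x_i-\dn{x}{m+1}$ if $i$ is among the first $m$ arms, and $\dn{x}{m}-x_i$ otherwise.
\item[(3)] Remove from $A$ an arm $i$ of largest empirical gap.
\item[(4)] If $x_i>\dn{x}{m+1}$, accept $i$ and lower $m$ by one. Otherwise reject $i$.
\item[(5)] If now $m=0$, reject all of $A$ and stop. If $m=|A|$, accept all of $A$ and stop.
\end{itemize}
{\bf Output:} the set $J$ of accepted arms.
\end{minipage}}
\caption{The \ns\ algorithm. Ties may be broken in any way.}
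\label{algo}
\end{figure}

The following is the main theorem of \cite{source}. Both results of this section are proved in the appendix.

\begin{proposition}\label{main}
For every $p>0$, and in particular for $p\in(0,2]$, the output of \ns\ satisfies
\[
\p{J\ne[M]}\le 2K^2\ex{-\frac{T-K}{8C_p\hp}}.
\]
\end{proposition}

The scores in our proof do not change when all the estimates are shifted by the same amount. Only differences of estimation errors matter, and this gives a better constant.

\begin{corollary}\label{cor}
For every $p>0$, the output of \ns\ also satisfies
\[
\p{J\ne[M]}\le K^3\ex{-\frac{T-K}{4C_p\hp}}.
\]
\end{corollary}

The larger prefactor costs nothing. A probability is at most its square root, so Corollary \ref{cor} implies Proposition \ref{main} with $K^{3/2}$ in place of $2K^2$. We do not claim that the constant $4$ is optimal. The comparison of exponents $p$ in \cite{source} depends only on the product $C_p\hp$, so it applies to either bound.

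\section{Conclusion}
We proved the error bound for \ns, and hence for \sr, by treating each round as the maximization of one Lipschitz score. The proof handles acceptances and rejections together, allows arbitrary tie-breaking, and yields twice the original decay rate. It would be interesting to know whether signed scores also shorten the analyses of the more general methods in \cite{chen14,kone}.

\section{Appendix}
\begin{fact}[Hoeffding's inequality \cite{hoeffding}]\label{hoef}
If $S$ is a sum of $n$ independent $[0,1]$-valued random variables and $a>0$, then each of $\p{S-\mathbb{E}S\ge a}$ and $\p{S-\mathbb{E}S\le -a}$ is at most $\ex{-2a^2/n}$.
\end{fact}

\section*{Proof of Proposition \ref{main}}
{\bf Step 1: The algorithm maximizes a score.}
Consider round $r$, with active set $A$, quota $m$, and empirical means $x$. By rule (5), $0<m<|A|$. For any $z\in\mathbb{R}^A$, give the $2|A|$ possible decisions the scores
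\[
s_z(\text{accept } i)=z_i-\dn{z}{m+1},\quad
s_z(\text{reject } i)=\dn{z}{m}-z_i .
\]
At $z=x$, the first $m$ arms have $s_x(\text{accept } i)\ge0\ge s_x(\text{reject } i)$, and the other arms satisfy the reverse inequalities. So the empirical gap of an arm is the larger of its two scores, and rule (4) picks a decision attaining it. Hence \ns\ takes a decision that maximizes $s_x$.

\smallskip
{\bf Step 2: Accurate means make every maximizer right.}
Call a decision \emph{right} if it accepts a good arm or rejects a bad one, and \emph{wrong} otherwise. Put $y=(\mu_i)_{i\in A}$ and $d_r=\Delta_{(K+1-r)}$. Suppose that all earlier decisions were right and that
\begin{equation}\label{acc}
\varepsilon:=\max_{i\in A}|x_i-y_i|<d_r/4 .
\end{equation}

Then $A$ contains exactly $m$ good arms. So $\dn{y}{m}\ge\mu_M$ is the smallest good mean in $A$, and $\dn{y}{m+1}\le\mu_{M+1}$ is the largest bad mean in $A$. It follows that every wrong decision has $s_y\le0$, while the right decision on arm $i$ has $s_y\ge\Delta_i$. Since $|A|=K+1-r$, some $i\in A$ has $\Delta_i\ge d_r$.

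Now pass from $y$ to $x$. At least $\ell$ entries of $x$ are at least $\dn{y}{\ell}-\varepsilon$, and the same holds with $x$ and $y$ exchanged, so $|\dn{x}{\ell}-\dn{y}{\ell}|\le\varepsilon$ for every $\ell$. Each score therefore moves by at most $2\varepsilon<d_r/2$, and
\[
\max_{\text{wrong}}s_x\;<\;\frac{d_r}{2}\;<\;\max_{\text{right}}s_x .
\]
By Step 1, the decision in round $r$ is right.

\smallskip
{\bf Step 3: The means are likely to be accurate.}
Suppose that $|\mh_{i,n_r}-\mu_i|<d_r/4$ for all $i\in[K]$ and $r\in[K-1]$. By Step 2 and induction, every round takes a right decision. The quota then always equals the number of good active arms, so the forced ending is right too, and $J=[M]$. The definitions of $n_r$ and $\hp$ give
\begin{equation}\label{sched}
n_rd_r^2\ge\frac{T-K}{C_p\hp}.
\end{equation}
By a union bound and Fact \ref{hoef},
\begin{align*}
\p{J\ne[M]}&\le\sum_{r=1}^{K-1}2K\ex{-\frac{n_rd_r^2}{8}}\\
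&\le2K^2\ex{-\frac{T-K}{8C_p\hp}}. \tag*{$\square$}
\end{align*}

\section*{Proof of Corollary \ref{cor}}
Write $e_{i,r}=\mh_{i,n_r}-\mu_i$, and suppose that
\begin{equation}\label{pair}
e_{i,r}-e_{j,r}<d_r/2\quad\text{for all } i\ne j \text{ and } r\in[K-1].
\end{equation}
In round $r$, let $c$ be the midpoint of $\min_i e_{i,r}$ and $\max_i e_{i,r}$. Subtracting $c$ from every entry of $x$ changes no score, and the shifted vector satisfies \eqref{acc}. Step 2 therefore applies, and $J=[M]$ as in Step 3.

For fixed $i\ne j$ and $r$, apply Fact \ref{hoef} with $a=n_rd_r/2$ to the $2n_r$ independent variables $X_{i,t}$ and $1-X_{j,t}$, $t\le n_r$. It shows that the corresponding inequality in \eqref{pair} fails with probability at most $\ex{-n_rd_r^2/4}$. There are fewer than $K^3$ such inequalities, so a union bound and \eqref{sched} finish the proof. \hfill$\square$

\end{document}
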